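# SlateSwap: an Item Decomposition that Certifies and Learns Optimal Slates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a recommender that repeatedly shows $N$ out of $K$ items to a Markov user of unknown behaviour. The SlateFree theorem of Giovanidis (2022) shows that an optimal policy satisfies $K$ item equations per state. Convergence of the resulting learning rule was left open. We prove that these equations can have non-optimal solutions, and that the rule can converge to one. We then complete the equations by item exchanges, and determine exactly for which users every solution is optimal. This leads to a model-free algorithm, `SlateSwap`, which learns from one trajectory and stores $O(N)$ words per state. For every Markov user with $S$ states, its regret over $T$ steps is $\tilde O(S\sqrt{\kappa T})$ at a fixed discount. The exchange index $\kappa$ never exceeds $2\binom KN$, and it is $K\cdot\mathrm{poly}(N)$ for logit users with bounded weights and for additive users with diversity costs. If the user sometimes jumps to a uniformly random state, the regret is $\tilde O(\sqrt{S\kappa T})$, and we prove a matching lower bound.

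## 1 Introduction

A video or music service responds to each view with a *slate* of $N$ suggestions, taken from a catalog of $K$ items. The slate influences what the user views next, so the service controls a Markov Decision Process (MDP) with about $\binom KN$ actions per state. A tabular learner has to try all of them, which is out of reach already for $K=100$ and $N=10$.

Ie et al. (2019) replace slate values by item values when the choice model of the user is known. Giovanidis (2022) dispenses with this knowledge. His SlateFree decomposition gives each item the average value of the slates that contain it, and his main theorems derive Bellman equations for these averages.

Two questions remain. The first concerns the converse. The optimality theorem is stated as an equivalence, but its proof shows only that an optimal policy solves the item equations, and it leaves the entries of non-recommended items undetermined. The second is convergence of the learning rule, which that paper observes numerically and leaves open.

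**Our contribution.** We answer both questions. Write $H=1/(1-\lambda)$, where $\lambda$ is the discount.

(i) *Averaging is not enough.* No fixed averaging rule for the undetermined entries makes the converse true, even for the simplest test user of that paper (Property 3). From any initial table, SlateFree-Q can converge to a non-optimal policy (Theorem 3).

(ii) *A decomposition with a converse.* We fill these entries by exchanging at most $d$ items of the recommended slate. We characterise the users for which every solution is then optimal. We also bound the loss of any policy by its item residual, with a constant that is optimal up to the factor $H$ (Theorem 1).

(iii) *Provable learning for every Markov user.* `SlateSwap` has regret $\tilde O(H^{3/2}S\sqrt{\kappa T})$ (Theorem 2). It uses no simulator and fits no choice model. It needs an upper bound on $\kappa$, which Corollary 1 removes at a small loss in the exponent of $T$.

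(iv) *Optimality.* When every transition probability is $\Omega(1/S)$, the regret improves to $\tilde O(H^{5/2}\sqrt{S\kappa T})$. This is optimal in $S$, $\kappa$ and $T$ up to logarithms (Theorem 4).

Without the condition in (iv), a factor $\sqrt S$ separates our bounds. We do not claim optimal powers of $H$, or of $N$ in the examples.

Section 2 contains the decomposition and Section 3 the algorithm. Section 4 gives the counterexample and the lower bounds. The Properties are proved in the Appendix.

**Related literature.** Tabular methods have regret of order $\sqrt{S\binom KN T}$ (He et al., 2021). Polynomial bounds for slate-MDPs are known when the form of the choice model is given and the choice is observed. Du et al. (2024) treat cascade users, and Lee and Oh (2025) treat logit users with features, both in episodes. With one feature per state-item pair, the latter bound is of order $SK\sqrt T$. For logit users with bounded weights, ours is $S\sqrt{KT}$, or $\sqrt{SKT}$ in case (iv), with larger powers of $N$ and $H$. To our knowledge, it is the first polynomial regret bound for slate-MDPs that assumes no parametric model.

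Several ingredients come from elsewhere. Claus and Boutilier (1998) showed that independent learners can settle on a poor equilibrium, and Bertsekas (2021) studies policies that are optimal one component at a time. Taking the best completion in place of the average is due to Lauer and Riedmiller (2000), for deterministic systems. The geometry behind Theorem 1(c) is that of exact neighbourhoods (Papadimitriou and Steiglitz, 1982, Ch. 19).

With one state, the problem is a bandit. Combes and Proutiere (2014) and Benadè et al. (2026) study local search in bandits, and Oki and Sakaue (2024) study gross-substitutes rewards. Our search at a single state belongs to this line. It uses sequential elimination (Even-Dar et al., 2006) and spreads its effort over scales in the manner of Levin (1985). The additional difficulty in an MDP is that the function searched at one state changes whenever the value of another state is updated. We handle this with delayed optimistic updates, an idea of Strehl et al. (2006), and a rule that decides when all searches restart.

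## 2 Decomposition of slate-MDPs by exchanges

The state space $\mathcal S$ has $S$ elements. At state $s$, the available items form a set $\mathcal K(s)$ with $N<|\mathcal K(s)|\le K$, and $\mathcal A(s)$ is the family of its $N$-subsets. Showing $\omega\in\mathcal A(s)$ produces a cost in $[0,1]$ with mean $c(s,\omega)$, and a next state with law $P_{s,\omega}$. The discount is $\lambda\in(0,1)$. For $V\in\mathbb R^{\mathcal S}$ put
$$Q_V(s,\omega)=c(s,\omega)+\lambda P_{s,\omega}V .$$
A deterministic policy $\sigma$ has value $V_\sigma$, the unique solution of $V(s)=Q_V(s,\sigma(s))$. The optimal value $V^*$ solves $V(s)=\min_\omega Q_V(s,\omega)$. Both lie in $[0,H]^{\mathcal S}$. Unmarked norms are maximum norms.

The optimality equations of Giovanidis (2022, Theorem 2) for a pair $(\sigma,q)$ read
$$q(s,j)=\sum_{\omega}\nu_{s,j}(\omega)\,Q_v(s,\omega),\qquad v(s)=\min_{\ell}q(s,\ell),\qquad q(s,j)=v(s)\ \text{ for } j\in\sigma(s).\tag{1}$$
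Here $\nu_{s,j}$ is the law of the slate, given that it contains $j$. For $j\in\sigma(s)$ it is concentrated on $\sigma(s)$, so every solution has $v=V_\sigma$. For $j\notin\sigma(s)$ the conditioning event has probability zero, and $\nu_{s,j}$ has to be chosen.

A running example is *User-1* of that paper. Its states are the items, $\mathcal K(s)$ excludes $s$, and for some $\alpha\in(0,1)$,
$$P_{s,\omega}(s')=\frac\alpha N\mathbf 1(s'\in\omega)+\frac{1-\alpha}K.$$

### 2.1 Gains, exchange constants and the exchange index

The *gain* of replacing $\omega$ by $\omega'$, and the *gap* of $\omega$, are
$$g_V(s,\omega,\omega')=Q_V(s,\omega)-Q_V(s,\omega'),\qquad \Delta_V(s,\omega)=\max_{\omega'}g_V(s,\omega,\omega').$$
For $d\ge1$, let $B_d(\omega)$ be the set of $\omega'\in\mathcal A(s)$ with $|\omega'\setminus\omega|\le d$.

**Definition 1.** The *exchange constant* $\rho_d$ is the least $r\ge0$ such that
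$$\Delta_V(s,\omega)\le r\max_{\omega'\in B_d(\omega)}g_V(s,\omega,\omega')\quad\text{for all } s,\ \omega\text{ and }V\in[0,H]^{\mathcal S}.\tag{2}$$
It is $\infty$ if there is no such $r$. Always $\rho_N\le1$.

A learner also has to find a good exchange. We use the following random proposal $G(\omega)$. Draw $k\ge0$ with probability $2^{-k-1}$. Return a uniform element of $\mathcal A(s)$ if $k=0$, and of $B_k(\omega)$ otherwise.

**Definition 2.** For a tolerance $\xi\ge0$, let $\kappa(\xi)$ be the least $\kappa\ge0$ such that
$$\Delta_V(s,\omega)^3\le\kappa\;\mathbb E_{\omega'\sim G(\omega)}\big[g_V(s,\omega,\omega')_+^3\big]\tag{3}$$
whenever $V\in[0,H]^{\mathcal S}$ and $\Delta_V(s,\omega)>\xi$. The *exchange index* is $\kappa^*=\kappa(0)$.

**Property 1.** *For every Markov user, $\kappa^*\le2\binom KN$, and $\kappa^*\le2(2NK)^d\rho_d^3$ for $1\le d\le N$. If all $Q_V$ with $V\in[0,H]^{\mathcal S}$ are within $\eta$ of those of a model with index at most $\kappa$, where $\kappa\ge1$, then $\kappa(8\kappa^{1/3}\eta)\le8\kappa$.*

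A slate function is *additive* if it is a sum of item terms. Constants are additive, because the slate size is fixed. A function $h$ is *M-convex* if for all $\omega,\tilde\omega$ and $i\in\omega\setminus\tilde\omega$ there is $j\in\tilde\omega\setminus\omega$ with
$$h(\omega)+h(\tilde\omega)\ge h(\omega-i+j)+h(\tilde\omega+i-j).\tag{4}$$
One example is an additive function plus a diversity penalty that is a sum, over disjoint genres, of convex functions of the number of items in the genre (Murota, 2003, Ch. 6).

**Property 2.** *Suppose that each state has a positive additive weight $w$ with $\max w/\min w\le R$, such that $w(\omega)P_{s,\omega}(s')$ is additive for each $s'$ and $w(\omega)c(s,\omega)$ is M-convex. Then*
$$\rho_1\le RN,\qquad \kappa^*\le4R^3N^3K.$$
*If $w(\omega)c(s,\omega)$ is additive, then $\kappa^*\le4R^3N^2K$.*

This covers User-1 with any M-convex cost, with $R=1$. It covers User-2 of the same paper, with state costs and fewer than $N$ undesired items. There $w$ counts the other items of the slate, and $R\le N$.

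It also covers logit users. Such a user picks an item $j$ of the slate, or a null item $0$, with probability proportional to a weight $w_j$. The cost and the next state depend on the current state and the pick. If $w_j\le w_0$ for all $j$, then $R\le N+1$.

### 2.2 Averaged item equations

A *state cost* is a cost that does not depend on the slate. For state costs, the gain $g_V=\lambda(P_{s,\omega}-P_{s,\omega'})V$ does not depend on the cost. The next lemma turns any vector $V$ into the value of a policy.

**Lemma 1.** *Fix a user, $V\in[0,H]^{\mathcal S}$, a state $s$ and a slate $\omega$. Let $\sigma$ show $\omega$ at $s$, and a minimiser of $P_{s',\cdot}V$ at every other state $s'$. There is a state cost for which $g_{V_\sigma}=g_V/(2H)$ and*
$$V_\sigma(s)-V^*(s)\ge\Delta_V(s,\omega)/(2H).$$

*Proof.* Take $c(s')=\frac12+\big(V(s')-\lambda P_{s',\sigma(s')}V\big)/(2H)$, which lies in $[0,1]$. Then $V_\sigma=H/2+V/(2H)$, which gives the gains. The inequality follows from $\min_{\omega'}Q_{V_\sigma}(s,\omega')\ge V^*(s)$. ∎

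**Property 3.** *Let $N\ge2$, and let $\nu_{s,j}$ be chosen by any rule that depends only on $s$, $\sigma(s)$ and $j$. For User-1 there is a state cost for which (1) has a solution with a non-optimal $\sigma$.*

### 2.3 Optimality equations and their converse

We therefore let $\nu_{s,j}$ depend on the values. The *$d$-exchange equations* are (1), with $\nu_{s,j}$ concentrated on a cheapest slate of $B_d(\sigma(s))$ that contains $j$, for each $j\notin\sigma(s)$. Any deterministic policy has the item values
$$q_\sigma(s,j)=\begin{cases}V_\sigma(s),& j\in\sigma(s),\\ \min\{Q_{V_\sigma}(s,\omega):\ \omega\in B_d(\sigma(s)),\ j\in\omega\},& j\notin\sigma(s),\end{cases}$$
and the residual $\mathrm{res}(\sigma)=\max_{s,j}\big(V_\sigma(s)-q_\sigma(s,j)\big)\ge0$. There are still at most $K$ values per state.

**Theorem 1. [Optimal SlateSwap-MDP]**

*(a) A policy $\sigma$ is part of a solution of the $d$-exchange equations if and only if $\mathrm{res}(\sigma)=0$. Every optimal policy has this property.*

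*(b) If $\rho_d<\infty$, every deterministic policy satisfies*
$$\mathrm{res}(\sigma)\le\|V_\sigma-V^*\|\le H\rho_d\,\mathrm{res}(\sigma).\tag{5}$$
*The solutions are then exactly the optimal policies. For $d=N$ this holds for every Markov user.*

*(c) Fix a user and consider state costs. Then $\rho_d$ is the least $r$ such that, for all $s,\omega,\tilde\omega$, one can write*
$$P_{s,\tilde\omega}-P_{s,\omega}=\sum_{\omega'\in B_d(\omega)}a_{\omega'}\,(P_{s,\omega'}-P_{s,\omega}),\qquad a_{\omega'}\ge0,\quad\sum a_{\omega'}\le r.\tag{6}$$
*All solutions are optimal for all state costs if and only if $\rho_d<\infty$. In that case, no constant below $\rho_d$ can replace $H\rho_d$ in (5) for all state costs.*

*Proof.* A solution has $v=V_\sigma$, hence $q=q_\sigma$. The only remaining requirement is $\min_jq_\sigma(s,j)=V_\sigma(s)$, which says $\mathrm{res}(\sigma)=0$. Since $q_\sigma(s,j)\ge V^*(s)$, the left inequality of (5) always holds. This proves (a).

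Every slate other than $\sigma(s)$ contains an item outside $\sigma(s)$. Therefore
$$\mathrm{res}(\sigma)=\max_s\max_{\omega'\in B_d(\sigma(s))}g_{V_\sigma}(s,\sigma(s),\omega').\tag{7}$$
By (2) and (7),
$$V_\sigma(s)-V^*(s)=\Delta_{V_\sigma}(s,\sigma(s))+\min_\omega Q_{V_\sigma}(s,\omega)-\min_\omega Q_{V^*}(s,\omega)\le\rho_d\,\mathrm{res}(\sigma)+\lambda\|V_\sigma-V^*\|.$$
Maximising over $s$ gives (b).

For state costs, (2) is unchanged when $V$ is shifted by a constant or multiplied by a positive number. It therefore says that, for all $s,\omega,\tilde\omega$ and all $V\in\mathbb R^{\mathcal S}$,
$$(P_{s,\omega}-P_{s,\tilde\omega})V\le r\max_{\omega'\in B_d(\omega)}(P_{s,\omega}-P_{s,\omega'})V .$$
By the separation theorem, this means that $P_{s,\omega}-P_{s,\tilde\omega}$ lies in $r$ times the convex hull of the vectors $P_{s,\omega}-P_{s,\omega'}$. One of these vectors is zero, so we obtain (6).

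If $\rho_d=\infty$, some difference lies outside the cone generated by these vectors. Farkas' lemma gives $V,s,\omega$ with a positive gap and no positive gain in $B_d(\omega)$. We rescale $V$ into $[0,H]^{\mathcal S}$. By (7), the policy of Lemma 1 has residual zero, and it is not optimal.

If $0\le r<\rho_d<\infty$, apply Lemma 1 to a triple that violates (2). Its policy has $\|V_\sigma-V^*\|>r\,\mathrm{res}(\sigma)$. ∎

## 3 Model-free learning for slate actions

The learner follows one trajectory $s_1,\omega_1,c_1,s_2,\dots$ from an arbitrary initial state. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(Q_{V^*}(s_t,\omega_t)-V^*(s_t)\big).$$
Each term lies in $[0,H]$, and vanishes exactly when the slate shown is optimal.

The inputs are $T$, a confidence $\delta\in(0,1)$, and numbers $\kappa\ge1$ and $b\ge1$. Put
$$\iota=\ln(50ST^3/\delta),\qquad\beta=400\sqrt{\kappa\iota^3},\qquad\theta=(16\kappa)^{-1/3},\qquad M=\lceil64\kappa\iota\rceil .$$

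**The search at one state.** A search tests the gains in (7) one at a time, so the item values need not be stored. It holds an incumbent slate $\sigma$, initially arbitrary, and a lower estimate $L$, initially $0$. Each slate that it shows returns an observation in $[0,1]$. For $u=1,\frac12,\frac14,\dots$ it runs a *phase* with two parts.

1. Make $M$ comparisons. In each, draw a challenger $\omega\sim G(\sigma)$ and an independent uniform $U\in[0,1]$, and set $z=u\max\{\sqrt U,\theta\}$. Show $\sigma$ and $\omega$ alternately. After $n$ pairs, let $\hat g_n$ be the mean observation of $\sigma$ minus that of $\omega$, and let $r_n=\sqrt{2\iota/n}$. Stop once $|\hat g_n|>r_n$ or $r_n<z/2$. Replace $\sigma$ by $\omega$ if $\hat g_n>r_n$.
2. Show $\sigma$ another $\lceil2\iota/u^2\rceil$ times. With $\hat f$ the mean of these observations, set $L\leftarrow\max\{L,\hat f-u\}$.

**SlateSwap updates.** The algorithm keeps a table $W\in[0,H]^{\mathcal S}$, initially zero, which is frozen during each *epoch*. When an epoch begins, every state starts a new search.

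At step $t$, let $\ell_t$ be $H$ times the current estimate $L$ of the search at $s_t$. This search chooses $\omega_t$ and receives the observation $(c_t+\lambda W(s_{t+1}))/H$. The pending increase of the table is $y_t=(\ell_t-W(s_t))_+$. The epoch ends after its $n$-th step if
$$\sum_{t\text{ in the epoch}}y_t\ge bH\beta\sqrt{Sn}.\tag{8}$$
Then every state sets $W(s)\leftarrow\max\{W(s),HL(s)\}$.

Each state stores two slates and a constant number of scalars.

**Theorem 2. [SlateSwap regret]** *There is an absolute constant $C$ with the following property. Take any Markov user, any $\xi\in[0,1]$ and any $\kappa\ge\max\{1,\kappa(\xi)\}$. Each bound below holds with probability at least $1-\delta$.*

*(a) With $b=1$,*
$$\mathrm{Reg}_T\le\xi T+C\iota^2H^{3/2}S\sqrt{\kappa T}.$$

*(b) If $\xi=0$ and all transition probabilities are at least $\mu/S$, then with $b=4H/\sqrt\mu$,*
$$\mathrm{Reg}_T\le C\iota^2H^{5/2}\sqrt{S\kappa T/\mu}.$$

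The choice $\xi=0$, $\kappa=2\binom KN$ is always valid. Property 2 gives polynomial choices with $\xi=0$. The algorithm does not use $\xi$, so by Property 1 it also tolerates users that are only close to those families. For User-1, (b) applies with $\mu=1-\alpha$.

*Proof.* We use the Azuma–Hoeffding inequality and the following fact. For a fixed number of adapted variables $X_i\in[0,1]$ with conditional means $m_i$, each of
$$\sum X_i\ge\tfrac12\sum m_i-\iota,\qquad\sum X_i\le2\sum m_i+\iota\tag{9}$$
fails with probability at most $e^{-\iota}$. This follows from Markov's inequality, using $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$.

**Lemma 2.** *Fix $s$ and $W\in[0,H]^{\mathcal S}$, and let $f=Q_W(s,\cdot)/H$. Run a search whose $t$-th observation has conditional mean $f(\omega_t)$. Let $L_t$ be its estimate just before that observation. With probability at least $1-6T^2e^{-\iota}$, throughout the first $T$ observations,*
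$$L\le\min f+\xi/H,\qquad\text{and}\qquad\sum_{t\le n}\big(f(\omega_t)-L_t\big)\le\beta\sqrt n\quad\text{for all }n\le T.\tag{10}$$

*Proof of Lemma 2.* If $\kappa>T$, the first phase does not finish. Then $L=0$ and (10) is immediate. So let $\kappa\le T$.

For the $i$-th comparison of a phase, write $g_i=f(\sigma)-f(\omega)$ and
$$X_i=(g_i/u)\,\mathbf 1(z_i\le g_i\le u),\qquad Z_i=(u/z_i)^2 .$$
Let $m_i$ be the conditional mean of $X_i$ before the challenger and $U$ are drawn. We have $Z_i\le16\kappa$ and $\mathbb EZ_i=1+\ln\theta^{-2}\le\iota$.

Outside an event of probability $(2T^2+4T)e^{-\iota}$, the following hold. In each of the first $T$ comparisons, $|\hat g_n-g|\le r_n$ for $n\le T$. In each of the first $T$ phases,
$$|\hat f-f(\sigma)|\le u/2,\qquad\sum X_i\ge\tfrac12\sum m_i-\iota,\qquad\sum Z_i\le2M\iota+16\kappa\iota\le146\kappa\iota^2 .$$
We work on this event. A challenger is then accepted only if $g>0$, so $f(\sigma)$ never increases. It is accepted whenever $g\ge z$. A comparison stops at the latest when $r_n<\max\{z,|g|\}/2$, so it uses at most $9\iota/\max\{z,|g|\}^2$ pairs.

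*First inequality.* We show by induction that a phase ends with $f(\sigma)-\min f\le\max\{u/2,\xi/H\}$. If it did not, this gap would lie in $(\max\{u/2,\xi/H\},u]$ during the whole phase. In particular, every gain would be at most $u$. For $\theta u\le g\le u$ we have $\mathbb P(z\le g)=g^2/u^2$. Hence (3) would give
$$m_i=\frac{\mathbb E[g^3\mathbf 1(g\ge\theta u)]}{u^3}\ge\frac1{8\kappa}-\theta^3=\frac1{16\kappa}.$$
Then $\sum X_i\ge M/(32\kappa)-\iota\ge1$, and $f(\sigma)$ would fall by at least $u$. This is a contradiction. So $\hat f-u\le f(\sigma)-u/2\le\min f+\xi/H$ in every phase.

*Second inequality.* The length of a phase is at most
$$\big(18\iota\textstyle\sum Z_i+3\iota\big)/u^2\le2700\kappa\iota^3/u^2.$$
Summing over phases, the scale in force at observation $t$ satisfies $u_t\le60\sqrt{\kappa\iota^3/t}$.

The estimate made in the previous phase gives $f(\sigma)-L_t\le3u_t$. This also holds in the first phase. These terms sum to at most $360\sqrt{\kappa\iota^3n}$.

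A challenger shown $n_i$ times adds at most $n_i|g_i|\le3\sqrt{\iota n_i}$. A phase lasts at least $u^{-2}$ steps, so at most $2+\log_4T\le\iota$ phases begin. Thus at most $65\kappa\iota^2$ comparisons begin. By Cauchy–Schwarz, the challengers add at most $25\sqrt{\kappa\iota^3n}$. ∎

We return to Theorem 2. At most $T$ searches receive an observation. Apply Lemma 2 to each, conditionally on the history before its first observation, and continue an interrupted search with fictitious observations. Then (10) holds for all searches, except with probability $6T^3e^{-\iota}$.

*Step 1: optimism.* Let $\bar V=V^*+H\xi$. If $W\le\bar V$, then (10) gives
$$HL(s)\le\min_\omega Q_W(s,\omega)+\xi\le V^*(s)+\lambda H\xi+\xi=\bar V(s).$$
By induction, $W\le\bar V$ and $HL\le\bar V$ at all times.

*Step 2: a regret inequality.* Let $W_t$ be the table at step $t$, and put
$$D_t=(\bar V-W_t)(s_t)\in[0,2H],\qquad x_t=Q_{W_t}(s_t,\omega_t)-\ell_t .$$
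From the definitions,
$$Q_{V^*}(s_t,\omega_t)-V^*(s_t)+D_t\le x_t+y_t+\xi+\lambda P_{s_t,\omega_t}(\bar V-W_t).$$
By Azuma–Hoeffding, except with probability $e^{-\iota}$,
$$\sum_tP_{s_t,\omega_t}(\bar V-W_t)\le\sum_t(\bar V-W_t)(s_{t+1})+H\sqrt{2T\iota}.$$
The entries of $W$ rise by at most $SH$ in total, so the sum on the right is at most $\sum_tD_t+3SH$. Since $1-\lambda=1/H$, we obtain
$$\mathrm{Reg}_T+\frac1H\sum_tD_t\le\xi T+\sum_t(x_t+y_t)+3SH+H\sqrt{2T\iota}.\tag{11}$$

*Step 3: one epoch.* Consider an epoch with $n$ steps, of which $n_s$ are at state $s$. By (10),
$$\sum x_t\le H\beta\sum_s\sqrt{n_s}\le H\beta\sqrt{Sn}.$$
Rule (8) was not met before the last step, and $y_t\le H$. Therefore
$$\sum(x_t+y_t)\le3bH\beta\sqrt{Sn}.\tag{12}$$
If the epoch is completed, (8) also gives
$$\sum(x_t+y_t)\le2\sum y_t.\tag{13}$$

*Step 4: proof of (a).* Call a completed epoch *productive* if some state has error $\bar V(s)-W(s)\ge H/T$, and the closing update removes more than a fraction $1/(2H)$ of that error. Errors start at no more than $2H$ and never increase. So one state accounts for at most $1+2H\ln(2T)$ productive epochs.

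Together with the last, unfinished epoch, there are at most $2SH\iota$ such epochs. By (12) and Cauchy–Schwarz, they contribute at most $3H\beta\sqrt{2S^2H\iota T}$ to $\sum(x_t+y_t)$.

In any other epoch, $y_t$ is at most the closing increase of $W(s_t)$, so $y_t\le D_t/(2H)+H/T$. By (13), these epochs contribute at most $\frac1H\sum_tD_t+2H$ in total, however many there are. The first term cancels against the left side of (11). This proves (a).

*Step 5: proof of (b).* By (9), except with probability $ST^2e^{-\iota}$, every window of $n\ge100S\iota/\mu$ steps visits every state at least $\mu n/(4S)$ times.

Take a completed epoch of length $n$, and let $E=\|V^*-W\|\le H$. Since $y_t\le E$, rule (8) gives
$$E\ge bH\beta\sqrt{S/n}.\tag{14}$$
In particular $n\ge b^2\beta^2S\ge100S\iota/\mu$. The estimate $L$ never decreases, so (10) and (14) give, at the end of the epoch,
$$\min_\omega Q_W(s,\omega)-HL(s)\le\frac{H\beta}{\sqrt{n_s}}\le\frac{2E}{b\sqrt\mu}=\frac E{2H}\quad\text{for every }s.$$
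Also $V^*(s)-\min_\omega Q_W(s,\omega)\le\lambda E$. The update therefore multiplies $E$ by at most $1-1/(2H)$.

By (14), a completed epoch has $E\ge H/\sqrt T$. Hence there are at most $2+H\ln T\le H\iota$ epochs, and (12) gives
$$\sum_t(x_t+y_t)\le3bH\beta\sqrt{SH\iota T}.$$
For $T\ge S$, (11) now proves (b). For $T<S$, the bound $\mathrm{Reg}_T\le HT$ suffices.

The failure probabilities sum to at most $8ST^3e^{-\iota}\le\delta$. ∎

The proof uses the slate structure only through (3). It therefore also applies to ordered or constrained slates, with the index defined by any chosen proposal rule.

**Learning without a bound on the index.** Fix $\eta\in(0,1)$. Restart the algorithm on blocks of lengths $T_k=2^k$, $k\ge1$, with $\kappa=T_k^\eta$, $\delta=1/T_k$ and $b=1$. Let $\hat\sigma_k(s)$ be the slate shown at a uniformly chosen visit to $s$ in block $k$, or any slate if there is no visit.

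**Corollary 1.** *For every Markov user and every $T$,*
$$\mathbb E\,\mathrm{Reg}_T\le\tilde O\big(H^{3/2}S\,T^{(1+\eta)/2}\big)+2H(\kappa^*)^{1/\eta}.$$
*Almost surely, the fraction of non-optimal slates shown tends to zero. If all transition probabilities are positive, then almost surely $\hat\sigma_k$ is exactly optimal for all large $k$.*

*Proof.* The blocks with $T_k^\eta<\kappa^*$ have total length at most $2(\kappa^*)^{1/\eta}$. Theorem 2(a) with $\xi=0$ applies to all other blocks, which gives the expected regret.

The positive values of $Q_{V^*}-V^*$ have a positive minimum. So, for large $k$ and with probability at least $1-2^{-k}$, a fraction $O(k^22^{-(1-\eta)k/2})$ of block $k$ is non-optimal. The constant here depends on the user. The Borel–Cantelli lemma gives the second claim.

If all transition probabilities are at least $\mu/S>0$, then by (9) every state has at least $\mu T_k/(4S)$ visits in block $k$, except with summable probability. The probabilities that $\hat\sigma_k$ is non-optimal are then summable too. ∎

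## 4 Analytical evaluation

*A. The original update can converge to a wrong policy.* At each step, SlateFree-Q moves $q(s_t,j)$ towards $c_t+\lambda\min_\ell q(s_{t+1},\ell)$, for every $j\in\omega_t$. It shows a uniform slate with probability $\epsilon\in(0,1)$, and otherwise the $N$ items with the smallest entries. Let the $n$-th update of an entry have step size $\gamma_n\in(0,1]$, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

Take User-1. Give $N+1$ items the state cost $0$, another $N+1$ items the cost $1/4$, and the rest the cost $1$. Put
$$m=\frac{N-1}N\cdot\frac{K-2N-4}{K-2}-\frac14,\qquad\epsilon'=\frac{\epsilon N}{(1-\epsilon)(K-1)+\epsilon N}.$$

**Theorem 3. [Non-convergence of SlateFree-Q]** *Suppose $2H\epsilon'<m$. From any initial table, with positive probability the greedy policy is eventually constant, and its value exceeds $V^*$ by $\lambda\alpha H/4$ at every state.*

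The larger experiment of Giovanidis (2022) has $K=100$, $N=10$, $\lambda=0.85$ and $\epsilon=0.05$. These values satisfy the condition, since $2H\epsilon'<0.08$ and $m>0.44$.

*Proof.* Let $\sigma$ show only items of cost $1/4$. Then $V_\sigma-c$ is constant, and
$$Q_{V_\sigma}(s,\omega)-V_\sigma(s)=\lambda\alpha\big(\bar c(\omega)-\tfrac14\big),$$
where $\bar c(\omega)$ is the mean cost of the items in $\omega$. Showing only items of cost $0$ is optimal, and $V_\sigma-V^*=\lambda\alpha H/4$.

First freeze the behaviour: show a uniform slate with probability $\epsilon$, and $\sigma(s)$ otherwise. Let $\nu_{s,j}$ be the resulting law of the slate, given that it contains $j$. The map
$$(Fq)(s,j)=\sum_\omega\nu_{s,j}(\omega)\,Q_v(s,\omega),\qquad v=\min_\ell q(\cdot,\ell),$$
is a $\lambda$-contraction. Call its fixed point $\bar q$.

Let $q_0(s,j)$ be $V_\sigma(s)$ for $j\in\sigma(s)$, and the $\nu_{s,j}$-average of $Q_{V_\sigma}$ otherwise. In the second case, the other $N-1$ items are uniform among $K-2$ items, at least $K-2N-4$ of which cost $1$. So $q_0(s,j)\ge V_\sigma(s)+\lambda\alpha m$.

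For $j\in\sigma(s)$, exploration has weight $\epsilon'$ in $\nu_{s,j}$. Hence $\|Fq_0-q_0\|\le\lambda\alpha\epsilon'$, and $\|\bar q-q_0\|\le H\lambda\alpha\epsilon'$. As $2H\epsilon'<m$, the policy $\sigma$ is the unique greedy policy of $\bar q$.

Under the frozen behaviour, the tables $q_t$ stay bounded and every entry is updated infinitely often. The error of one entry relative to $\bar q$ obeys
$$e_n=(1-\gamma_n)e_{n-1}+\gamma_n(a_n+\zeta_n).$$
Here $|a_n|\le\lambda\|q_t-\bar q\|$ at the time $t$ of the update, and $\zeta_n$ is the target minus $(Fq_t)(s,j)$.

By the definition of $\nu_{s,j}$, this noise times $\mathbf 1(s_t=s,\,j\in\omega_t)$ has mean zero, given the history up to $s_t$. Thus $\sum\gamma_n\zeta_n$ is an $L^2$-bounded martingale, and its tails $\tau_n=\sum_{k>n}\gamma_k\zeta_k$ tend to zero. From
$$e_n+\tau_n=(1-\gamma_n)(e_{n-1}+\tau_{n-1})+\gamma_n(a_n+\tau_{n-1})$$
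we get $\limsup|e_n|\le\lambda\limsup\|q_t-\bar q\|$. This holds for every entry, so $q_t\to\bar q$ almost surely.

Consequently there is a finite history after which, with positive probability, the greedy policy of the frozen process equals $\sigma$ forever. SlateFree-Q produces this history with positive probability, because $\epsilon>0$. After it, the two processes have the same transitions for as long as the greedy policy is $\sigma$. ∎

*B. The dependence on the index is optimal.* Let $S$ be even, and let every state have $A$ slates.

**Theorem 4. [Lower bound]** *Let $8\le\kappa\le4A$ and $T\ge6S\kappa$. For every learner there is a user with state costs, index $\kappa^*\le\kappa$ and all transition probabilities at least $1/(2S)$, such that*
$$\mathbb E\,\mathrm{Reg}_T\ge\lambda\sqrt{S\kappa T}/800.$$

*Proof.* We adapt the argument of Auer et al. (2002). Put $k=\lfloor\kappa/4\rfloor$, $n=\lfloor T/(24S)\rfloor\ge k$ and $\varepsilon=\frac15\sqrt{k/n}$. At each state, split the slates into $k$ classes of size at least $A/(2k)$. Mark one class uniformly at random, independently across states.

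Half of the states cost $1$, and the others cost $0$. The user moves to the costly half with probability $\frac12-\varepsilon$ after a marked slate, and $\frac12$ otherwise. Within a half, the next state is uniform.

Each $Q_V(s,\cdot)$ takes at most two values, and $G$ proposes a minimiser with probability at least $1/(4k)$. So $\kappa^*\le4k\le\kappa$. Also $V^*-c$ is constant, so every unmarked slate has regret $\lambda\varepsilon$.

Fix $s$ and the marks at the other states, and continue the learner arbitrarily after time $T$. Let $X_i$ count the uses of class $i$ in the first $n$ visits to $s$. Write $\mathbb E_i$ when class $i$ is marked at $s$, and $\mathbb E_0$ when none is.

Up to the end of the $n$-th visit, the Kullback–Leibler divergence of law $0$ from law $i$ is at most $3\varepsilon^2\mathbb E_0X_i$. The inequalities of Pinsker and Jensen give
$$\frac1k\sum_i\mathbb E_iX_i\le\frac nk+n\sqrt{\frac{3\varepsilon^2n}{2k}}\le\frac{3n}4 .$$
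The time of the $n$-th visit has mean at most $1+2Sn\le T/8$, so it exceeds $T$ with probability at most $1/8$. On average, at least $n/8$ unmarked slates are therefore shown at $s$ by time $T$.

The average regret is at least $S\lambda\varepsilon n/8$. The bounds $k\ge\kappa/8$ and $n\ge T/(48S)$ finish the proof. ∎

For $\kappa=4A$, this shows that no decomposition can learn arbitrary Markov users at a rate polynomial in $K$ and $N$.

*C. Structure of the optimal values alone is not enough.* In a bandit, it suffices to assume (2) or (3) for the one function being minimised. In an MDP, assuming them only at $V=V^*$ does not give polynomial regret.

Take User-1 with $\alpha=1$, and a uniformly random hidden set $X$ of $N+1$ items. Let the cost be $0$ if $\omega\cup\{s\}=X$, and $1$ otherwise. Then
$$V^*(s)=\mathbf 1(s\notin X),\qquad Q_{V^*}(s,\omega)=c(s,\omega)+\lambda|\omega\setminus X|/N.$$
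Every non-optimal slate has gap at most $2$, and a single exchange with gain at least $\lambda/N$. So at $V=V^*$, (2) holds with $d=1$ and $r=2N/\lambda$, and (3) holds with $\kappa=4NKr^3$.

However, until a zero cost appears, each step only excludes one candidate for $X$. For $T\le\frac12\binom K{N+1}$, no zero cost appears with probability at least $\frac12$. On that event, every slate shown at a state of $X$ is non-optimal, and every optimal slate leads into $X$. Hence $\mathrm{Reg}_T\ge\lambda\lfloor T/2\rfloor/N$.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- G. Benadè, R. Das and T. Lavastida. Offline local search for online stochastic bandits. arXiv:2604.09423, 2026.
- D. Bertsekas. Multiagent reinforcement learning: rollout and policy iteration. *IEEE/CAA J. Automatica Sinica*, 2021.
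- C. Claus and C. Boutilier. The dynamics of reinforcement learning in cooperative multiagent systems. *AAAI*, 1998.
- R. Combes and A. Proutiere. Unimodal bandits: regret lower bounds and optimal algorithms. *ICML*, 2014.
- Y. Du, R. Srikant and W. Chen. Cascading reinforcement learning. *ICLR*, 2024.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- A. Giovanidis. SlateFree: a model-free decomposition for reinforcement learning with slate actions. arXiv:2209.01876, 2022.
- J. He, D. Zhou and Q. Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. *NeurIPS*, 2021.
- E. Ie et al. Reinforcement learning for slate-based recommender systems: a tractable decomposition and practical methodology. arXiv:1905.12767, 2019.
- M. Lauer and M. Riedmiller. An algorithm for distributed reinforcement learning in cooperative multi-agent systems. *ICML*, 2000.
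- J. Lee and M. Oh. Combinatorial reinforcement learning with preference feedback. *ICML*, 2025.
- L. Levin. One-way functions and pseudorandom generators. *STOC*, 1985.
- K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
- T. Oki and S. Sakaue. No-regret M♮-concave function maximization: stochastic bandit algorithms and hardness of adversarial full-information setting. arXiv:2405.12439, 2024.
- C. Papadimitriou and K. Steiglitz. *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, 1982.
- A. Strehl, L. Li, E. Wiewiora, J. Langford and M. Littman. PAC model-free reinforcement learning. *ICML*, 2006.

## Appendix

**[Proof Property 1.]** The proposal returns a minimiser of $Q_V(s,\cdot)$ with probability at least $1/(2\binom KN)$, which gives the first bound.

Every slate of $B_d(\omega)$ arises by removing $d$ items and filling their places, so $|B_d(\omega)|\le(NK)^d$. The best of these slates is thus proposed with probability at least $2^{-d-1}(NK)^{-d}$. Together with (2), this gives the second bound.

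For the last claim, gaps and gains in the two models differ by at most $2\eta$. With $\|\cdot\|_3$ the norm of $L^3(G(\omega))$,
$$\Delta\le\kappa^{1/3}\big(\|g_+\|_3+2\eta\big)+2\eta\le\kappa^{1/3}\|g_+\|_3+4\kappa^{1/3}\eta .$$
If $\Delta>8\kappa^{1/3}\eta$, it follows that $\Delta\le2\kappa^{1/3}\|g_+\|_3$. ∎

**[Proof Property 2.]** Fix $V$, $s$ and a slate $\omega$ with gap $\Delta>0$. Write $g(\omega')$ for its gains, and let $\tilde\omega$ minimise $Q_V(s,\cdot)$. The function $\phi(\omega')=-w(\omega')g(\omega')$ is an M-convex function plus an additive one, so it is M-convex. Also $\phi(\omega)=0$.

We use the matching argument of discrete convex analysis (Murota, 2003). By (4), there are $i\in\omega\setminus\tilde\omega$ and $j\in\tilde\omega\setminus\omega$ with
$$\phi(\tilde\omega)\ge\phi(\omega-i+j)+\phi(\tilde\omega+i-j).$$
Repeat with $\tilde\omega+i-j$ in place of $\tilde\omega$. This yields a perfect matching between $\omega\setminus\tilde\omega$ and $\tilde\omega\setminus\omega$, with $p\le N$ pairs, for which $\phi(\tilde\omega)\ge\sum_{(i,j)}\phi(\omega-i+j)$. Hence
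$$\sum_{(i,j)}g(\omega-i+j)_+\ge\Delta/R.$$
This proves $\rho_1\le RN$.

By Hölder's inequality, the cubes of these terms sum to at least $\Delta^3/(R^3p^2)$. Each single exchange is proposed with probability at least $1/(4NK)$. So $\kappa^*\le4R^3N^3K$.

If $\phi$ is additive, every perfect matching works. The $p^2$ pairs split into $p$ disjoint matchings, so the cubes sum to at least $\Delta^3/(R^3p)$. This gives $\kappa^*\le4R^3N^2K$. ∎

**[Proof Property 3.]** Fix a state $s$, a slate $\omega$ and an available item $j\notin\omega$. Let $\nu_{s,j}$ be the law chosen when $\sigma(s)=\omega$. Some $i\in\omega$ has $\nu_{s,j}(\omega-i+j)\le1/N\le1/2$.

Let $V$ be $0$ on $\omega-i$, $\frac12$ at $j$, and $1$ elsewhere. For User-1, $Q_V(s,\cdot)$ is an increasing affine function of the sum of $V$ over the slate. This sum is $1$ for $\omega$ and $\frac12$ for $\omega-i+j$.

The sum is at least $\frac32$ for every other slate that contains $j$, so its $\nu_{s,j}$-average is at least $1$. It is also at least $1$ for every slate that contains an item outside $\omega+j$.

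Take the policy and the cost of Lemma 1. At $s$, no item average lies below $V_\sigma(s)$. The same holds at the other states, where $\sigma$ is greedy. So $\sigma$ is part of a solution of (1). It is not optimal, because $\Delta_V(s,\omega)>0$. ∎
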